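# Universal Piecewise Linear Prediction with Free Region Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A context tree of depth $K$ lets a sequential predictor compete with piecewise affine models whose regions are nodes of the tree. We remove the restriction to nodes. Our predictors compete with every partition into $J$ intervals whose endpoints lie on a grid of $2^K$ cells, without knowing $J$ or the sequence length $n$. For sequences and models bounded by $A$, the regret under square error is at most
$$2A^2\left[J\ln(n/J)+(J-1)\ln(2^K/J)\right]+O(JA^2).$$
The context tree guarantee for this class is larger by a factor of order up to $K$. A lower bound shows that both leading constants are optimal. A deterministic predictor attains the bound with complexity polynomial in $K+\ln n$ per sample. A randomized predictor attains it for every outcome of its random choices. Its expected average complexity is polynomial in $K$ for all $n$, and linear in $K$ for long sequences. Both predictors retain the context tree bound on tree partitions.

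**Index Terms**

Universal prediction, piecewise linear, context tree, threshold model, minimax regret.

## I. Introduction

In a threshold autoregressive model [5], the prediction rule changes when the signal crosses a threshold. The threshold is a parameter of the system and need not be a coarse dyadic point. Tree-based predictors represent it by a chain of shrinking regions and learn the same affine rule again in each one. We show that this repeated cost can be avoided at a complexity polynomial in the depth of the tree.

Let $x[0],x[1],\ldots$ be an arbitrary sequence with $|x[t]|\le A$, where $x[0]$ is given. Divide $[-A,A]$ into $N=2^K$ equal cells, $K\ge1$. A *grid partition* $\mathcal P=\{R_1,\ldots,R_J\}$ groups the cells into $J$ intervals. It is a *tree partition* if each interval is a node of the complete binary tree over the cells. In that case, $C(\mathcal P)\le2J-1$ denotes the number of nodes of depth less than $K$ in the pruned tree. For a function $f$ that is affine on each $R_j$, the regret of a sequential predictor $\tilde x$ is
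$$\mathrm{Reg}_n(\tilde x,f)=\sum_{t=1}^n(x[t]-\tilde x[t])^2-\sum_{t=1}^n\big(x[t]-f(x[t-1])\big)^2 .$$

Kozat, Singer and Zeitler [1, Theorem 2] proved that, for tree partitions, one can achieve
$$\mathrm{Reg}_n\le\delta\|\vec w\|^2+2JA^2\ln(n/J)+2A^2C(\mathcal P)\ln2+O(1) \tag{1}$$
with complexity polynomial in $K$. Here $\vec w$ collects the coefficients of $f$, $\delta>0$ is a parameter, and $O(1)$ refers to growth in $n$. They obtain linear complexity with a third term four times as large.

A single boundary at an odd-numbered grid point requires $K+1$ tree regions. For such a two-region model, (1) grows like $2(K+1)A^2\ln n$. Our main result, Theorem 2, gives $4A^2\ln n+2KA^2\ln2+O(1)$. More generally, when $K$ is of order $\ln n$, it replaces a guarantee of order $J\ln^2n$ by one of order $J\ln n$. Theorem 4 shows that the new bound is asymptotically minimax, uniformly in $J$ and $K$.

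Later work has enlarged the tree model in several ways. In [6] the tree grows with the data, in [7] it adapts to local regularity, and in [8] it is used with general exp-concave losses. These methods compete with regions drawn from their trees. In [9], soft boundaries are moved by gradient steps, at a complexity exponential in the depth. Closest to our problem is [10], where piecewise polynomials with arbitrary boundaries are predicted in nearly linear total time from points arriving in any order. Its experts are dyadic, so a general interval is again paid for piece by piece.

Mixtures over all segmentations are classical when the segmented variable is time [11], [12], [13]. Applied to the regressor, they give the right regret, but their usual recursions take time exponential in $K$. Updates at arbitrary positions of a finite-state chain take logarithmically many matrix products [14], but quantizing our coefficients would require a number of states polynomial in $n$. To our knowledge, no earlier predictor with complexity polynomial in $K+\ln n$ attains even the order $J(K+\ln n)$ for grid partitions.

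We combine the tree of matrix products of [14] with polynomial expansions of Gaussians, as in the fast Gauss transform [15], and with nested bases, as in hierarchical matrices [16]. The main point is that the expansion error for an interval is a tiny multiple of the weight of that interval *split in two*, and the split already occurs in the mixture. This gives a relative error bound for every sequence. Comparing a segment with its split is also the basis of the pruning rule in [17].

Section II defines the mixture and bounds its regret. Section III gives the efficient predictors, and Section IV extends them to higher orders. Section V proves the lower bound. Complexity counts arithmetic operations and comparisons on reals, evaluations of $\exp$ and $\ln$, and uniform draws of an index. Its constants may depend on $\delta$. By scaling, we take $A=1$ in all proofs.

## II. Piecewise Linear Prediction: Mixing over All Boundaries

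Define the structural cost of a grid partition by
$$\Gamma(\mathcal P)=\begin{cases}C(\mathcal P)\ln2,&\text{if $\mathcal P$ is a tree partition},\\ (J-1)\ln(N/J)+2J,&\text{otherwise}.\end{cases}$$
The second expression bounds $\Gamma(\mathcal P)$ in both cases. For $\delta>0$, put
$$\mathcal B_n(\mathcal P,f)=\delta\sum_{j=1}^J\sup_{R_j}f^2+2JA^2\ln\Big(16+\frac{16n}{\delta J}\Big)+2A^2\Gamma(\mathcal P). \tag{2}$$
We first construct a slow reference predictor, using the aggregating algorithm [3].

**Theorem 1:** *There is a predictor $\hat x$, of complexity $O(KN^2)$ per sample, such that $\mathrm{Reg}_n(\hat x,f)\le\mathcal B_n(\mathcal P,f)+4A^2$ for every sequence bounded by $A$, every $n$, every grid partition $\mathcal P$, and every $f$ affine on its regions.*

### A. Proof of Theorem 1

Let $z_i=-1+2i/N$. Cell $i$ is $(z_{i-1},z_i]$, with $-1$ included in cell 1. For integers $a<b$, the *interval* $(a,b]$ consists of cells $a+1,\ldots,b$. Its *home* is the smallest tree node containing it. A node of height $h$ has $2^h$ cells.

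We identify $\theta\in\mathbb R^2$ with the affine function $\theta(x)=\theta_1+\theta_2x$. Given the samples observed so far, define
$$q_{ab}(\theta)=\frac12\sum_{s:\ x[s-1]\text{ in }(a,b]}\big(x[s]-\theta(x[s-1])\big)^2+\frac{\delta}{8N}\sum_{i=a+1}^b\big(\theta(z_{i-1})^2+\theta(z_i)^2\big). \tag{3}$$
This quadratic has a positive definite Hessian $G_{ab}$ and a minimum value $q^*_{ab}$. Write $g_{ab}=e^{-q_{ab}}$. Then $g_{ab}=g_{ac}g_{cb}$ and $G_{ab}=G_{ac}+G_{cb}$ for $a<c<b$.

We give each interval a prior adapted to its position and length. If $b-a\ge2$, let $m$ be the midpoint of its home, so that $a<m<b$, and let $k=\lceil\log_2\max(m-a,b-m)\rceil$. For a single cell take $m=a$ and $k=0$. With $\sigma=2^{k+1}/N$, introduce the coordinates
$$\xi=\big(\theta(z_m),\ \sigma\theta_2/4\big).$$
Let $\nu^{m,k}(\theta)$ be the density of $\theta$ under $\xi\sim\mathcal N(0,4I/\delta)$, plus the constant $\delta/(4\pi N^3)$. The weight of the interval is
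$$W(a,b)=\int\nu^{m,k}(\theta)\,g_{ab}(\theta)\,d\theta ,$$
a sum of two Gaussian integrals. With no samples, $\int g_{ab}\le4\pi N^2/\delta$, with equality for one cell. Hence initially $W(a,b)\le1+1/N$.

Let $\rho_k=2^k/N$, and give a partition with $J$ regions the prior weight
$$\omega(\mathcal P)=\frac12\,2^{-C(\mathcal P)}+\frac12\sum_{k=0}^K2^{-k-1}\frac{\rho_k^{J-1}}{(1+\rho_k)^{N-1}}, \tag{4}$$
where the first term is present only for tree partitions. The weights $2^{-C(\mathcal P)}$ sum to one [2], so the binomial theorem gives $\sum_{\mathcal P}\omega(\mathcal P)\le1$. Choose $k$ with $J/2<2^k\le J$. The negative logarithm of the $k$th summand in (4) is at most
$$(J-1)\ln(N/J)+\big[J\ln(J/2^k)+2^k\big]+\ln(2J).$$
The bracket is at most $1.2J$, and $\ln(2J)\le0.8J$. Therefore
$$-\ln\omega(\mathcal P)\le\Gamma(\mathcal P)+\ln2. \tag{5}$$

After $t$ samples the mixture is
$$U_t=\sum_{\mathcal P}\omega(\mathcal P)\prod_{(a,b]\in\mathcal P}W(a,b),$$
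and $U_0\le(1+1/N)^N\le e$. Normalizing its integrands gives a posterior distribution $Q_t$ on piecewise affine functions. Let $U_t(y)$ be the value of $U_t$ when $x[t]=y$. Then
$$U_t(y)/U_{t-1}=\mathrm E_{Q_{t-1}}\,e^{-(y-f(x[t-1]))^2/2}.$$
We predict
$$\hat x[t]=\frac12\ln\frac{U_t(1)}{U_t(-1)}. \tag{6}$$
We need the following form of the mixability of square loss [3], in which nothing is clipped.

**Lemma 1:** *Let $z$ be a real random variable, $\Phi(y)=\mathrm Ee^{-(y-z)^2/2}$ and $\gamma=\frac12\ln(\Phi(1)/\Phi(-1))$. Then $(y-\gamma)^2\le-2\ln\Phi(y)$ for $|y|\le1$.*

*Proof:* Let $F(h)=\cosh h+\gamma\sinh h$. On the interval where $F>0$, we have $(\ln F)''=1-(F'/F)^2\le1$. Hence $F(h)\le e^{\gamma h+h^2/2}$ for all $h$. Put $h=z-\gamma$ and
$$\Psi(y)=\Phi(y)e^{(y-\gamma)^2/2}=\mathrm Ee^{(y-\gamma)h-h^2/2}.$$
This function is convex, and $\Psi(1)=\Psi(-1)$. Their common value is
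$$\tfrac{1+\gamma}2\Psi(1)+\tfrac{1-\gamma}2\Psi(-1)=\mathrm E\big[F(h)e^{-\gamma h-h^2/2}\big]\le1.$$
Thus $\Psi\le1$ on $[-1,1]$. ∎

Consequently,
$$(x[t]-\hat x[t])^2\le-2\ln(U_t/U_{t-1}), \tag{7}$$
and the total loss is at most $2-2\ln U_n$.

Consider a region $R_j=(a,b]$ containing $n_j$ regressors. Let $f=\theta$ there, let $l_j$ be its loss on those samples, and put $s_j=\sup_{R_j}|f|$. The region has length at least $\sigma/2$, lies within distance $\sigma$ of $z_m$, and has $z_m$ in its closure. Hence $\|\xi\|^2\le2s_j^2$. Also, $2q_{ab}(\theta)\le l_j+\delta s_j^2/2$.

In the coordinates $\xi$, the Hessian $G$ of $q_{ab}$ has diagonal entries at most $n_j+\delta/2$ and $16(n_j+\delta/2)$. Dropping the constant in $\nu^{m,k}$ and integrating gives
$$\begin{aligned}-2\ln W(a,b)&\le2q_{ab}(\theta)+\tfrac\delta4\|\xi\|^2+\ln\det(I+4G/\delta)\\&\le l_j+\delta s_j^2+2\ln(16+16n_j/\delta).\end{aligned}$$
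We sum over $j$ and use (5) and the concavity of the logarithm to obtain
$$-2\ln(U_n/U_0)\le\sum_jl_j+\mathcal B_n(\mathcal P,f)+4. \tag{8}$$
Together with (7), this proves the regret bound.

To compute $U_t$, define
$$Z_\rho(a,b)=\sum_{\text{partitions of }(a,b]}\ \prod_{\text{regions }(c,c']}\rho\,W(c,c'),\qquad Z_\rho(a,a)=1 .$$
Then
$$U_t=\frac12P_{\rm root}+\frac12\sum_{k=0}^K\frac{2^{-k-1}Z_{\rho_k}(0,N)}{\rho_k(1+\rho_k)^{N-1}}. \tag{9}$$
Here $P_\eta=W(\eta)$ at a leaf, and $P_\eta=\frac12W(\eta)+\frac12P_{\eta_0}P_{\eta_1}$ at a node with left and right children $\eta_0,\eta_1$ [2]. The recursion $Z_\rho(0,b)=\sum_{a<b}Z_\rho(0,a)\,\rho W(a,b)$ evaluates (9) in $O(KN^2)$ operations. ∎

## III. Piecewise Linear Prediction: Free Boundaries on a Context Tree

We now obtain the same regret without the exponential dependence of the complexity on $K$.

**Theorem 2:** *Fix $K\ge1$ and $\delta>0$. There are sequential predictors $\tilde x_{\rm det}$ and $\tilde x_{\rm ran}$ such that, for every sequence bounded by $A$, every $n$, every grid partition $\mathcal P$, and every $f$ affine on its regions,*
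$$\mathrm{Reg}_n(\tilde x,f)\le\delta\sum_{j=1}^J\sup_{R_j}f^2+2JA^2\ln\Big(16+\frac{16n}{\delta J}\Big)+2A^2\Gamma(\mathcal P)+6A^2. \tag{10}$$

*(a) The predictor $\tilde x_{\rm det}$ is deterministic and uses $O\big(K^8(K+\ln t)^9\big)$ operations at time $t$, including initialization.*

*(b) The predictor $\tilde x_{\rm ran}$ is randomized and satisfies (10) for every outcome of its random choices. On every sequence, its expected total number of operations for $n$ samples is*
$$O\big(nK+K^{17}\min(n,T_0)\big),\qquad\text{where }T_0=2^{O(K)}.$$

If $f(x)=w_jx+c_j$ on $R_j$, then $\sup_{R_j}f^2\le(1+A^2)(w_j^2+c_j^2)$. After rescaling $\delta$, the restriction of (10) to tree partitions therefore gives (1). Unlike (1), the bound does not penalize a steep slope on a short region.

Continuous models may have their boundaries anywhere on the real line.

**Corollary 1:** *Take $\delta=1$. Let $f:[-A,A]\to[-A,A]$ be continuous, with $J$ affine pieces, arbitrary real breakpoints, and slopes at most $N/n$ in absolute value. Both predictors have regret $O(JA^2(K+\ln n))$ with respect to $f$.*

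Indeed, the linear interpolant of $f$ on the grid has at most $2J-1$ regions and is bounded by $A$. It is within $2A/n$ of $f$, so its loss exceeds that of $f$ by at most $8A^2$.

### A. Proof of Theorem 2(a)

Fix a horizon $T$ and any collection of at most $T$ samples. We will maintain (9) to high relative accuracy. Put
$$M=4\pi(\delta+\delta^{-1})N^3T,\qquad D=\lceil(3K+18)\log_2M\rceil .$$
By (3), $\delta^2/(4N^4)\le\det G_{ab}\le(T+\delta)^2$. It follows that
$$\frac1M\le\nu^{m,k}\le M,\qquad\frac1M\le\int e^{-(q_{ab}-q^*_{ab})}d\theta=\frac{2\pi}{\sqrt{\det G_{ab}}}\le M. \tag{11}$$

Fix $\rho\in\{\rho_0,\ldots,\rho_K\}$ and write $Z=Z_\rho$. Since $1/M\le\rho\le1$, we have $Z(a,b)\ge\rho W(a,b)\ge M^{-3}e^{-q^*_{ab}}$. Hence
$$\|g_{ab}\|_\infty\le M^3Z(a,b),\qquad\|g_{ab}\|_2\le M^4Z(a,b), \tag{12}$$
where the norms are those of $L^\infty(\mathbb R^2)$ and $L^2(\mathbb R^2)$. Counting only partitions with a boundary at $c$ gives
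$$Z(a,c)Z(c,b)\le Z(a,b). \tag{13}$$

**Step 1: A small function space at each node.** Call an interval a *prefix* if it shares its left end with its home, and a *suffix* if it shares its right end. Let $\eta=(l,r]$ be an internal node with midpoint $m$. The prefixes with home $\eta$ are $(l,a]$ for $m<a\le r$.

The *level* of $a$ is $\lfloor\log_{5/4}\det G_{la}\rfloor$, which is nondecreasing in $a$. For each level that occurs in $(m,r]$, call its first point in $(m,r]$ an *anchor*. Define
$$V_\eta=\operatorname{span}\{g_{lc}\cdot\psi:\ c\text{ an anchor},\ \psi\text{ a polynomial in $\theta$ of degree}<2D\}.$$
At a leaf $(l,r]$, let $V_\eta$ be the span of $g_{lr}$. Let $\Pi_\eta$ be the orthogonal projection of $L^2(\mathbb R^2)$ onto $V_\eta$.

**Lemma 2:** *Every prefix $(l,a]$ with home $\eta$ satisfies $\|\Pi_\eta g_{la}-g_{la}\|_2\le2^{-D}M^7Z(l,a)$.*

*Proof:* The error is zero at a leaf or an anchor. Otherwise let $c<a$ be the anchor at the level of $a$. Then $\det(G_{lc}+G_{ca})\le\frac54\det G_{lc}$. The eigenvalues $\lambda_i\ge0$ of $G_{lc}^{-1}G_{ca}$ thus satisfy $\prod(1+\lambda_i)\le5/4$, so $G_{ca}\preceq G_{lc}/4$.

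Let $\theta_{lc}$ and $\theta_{ca}$ minimize the corresponding quadratics. For $\zeta\sim\mathcal N(0,G_{ca})$,
$$g_{ca}(\theta)=e^{-q^*_{ca}}\,\mathrm E\cos\big(\zeta^{\mathsf T}(\theta-\theta_{ca})\big).$$
Put $y=\theta-\theta_{lc}$ and $s=y^{\mathsf T}G_{lc}y/2$. Expand the cosine about $y=0$ to degree $2D-1$, and let $\psi$ be the resulting polynomial approximation of $g_{ca}$. All derivatives of the cosine are bounded by one, so
$$e^{q^*_{ca}}|g_{ca}-\psi|\le\frac{\mathrm E(\zeta^{\mathsf T}y)^{2D}}{(2D)!}=\frac{(y^{\mathsf T}G_{ca}y/2)^D}{D!}\le\frac{(s/4)^D}{D!}\le2^{-D}e^{s/2}.$$
Multiplying by $g_{lc}=e^{-q^*_{lc}-s}$ gives
$$|g_{la}-g_{lc}\psi|\le2^{-D}\|g_{lc}\|_\infty\|g_{ca}\|_\infty\,e^{-s/2}.$$
By (11), $\|e^{-s/2}\|_2\le\sqrt M$. Since $g_{lc}\psi\in V_\eta$, the claim follows from (12) and (13). ∎

The two minimizers in this proof may be arbitrarily far apart. No assumption on the data is needed.

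**Step 2: Approximate weights.** Define approximations to the prefix functions recursively. At a leaf put $g^+_{la}=g_{la}$. Otherwise, with $\eta$ the home and $m$ its midpoint, put
$$g^+_{la}=\Pi_\eta\big(g_{lm}\,g^+_{ma}\big). \tag{14}$$
Here $(m,a]$ is a prefix whose home has smaller height. Since $\Pi_\eta$ is a contraction,
$$\|g^+_{la}-g_{la}\|_2\le\|\Pi_\eta g_{la}-g_{la}\|_2+\|g_{lm}\|_\infty\|g^+_{ma}-g_{ma}\|_2 .$$
Let $\beta_h$ be the largest value of $\|g^+_{la}-g_{la}\|_2/Z(l,a)$ over prefixes whose homes have height at most $h$. Then $\beta_0=0$, and Lemma 2, (12) and (13) give $\beta_h\le2^{-D}M^7+M^3\beta_{h-1}$. Therefore
$$\beta_K\le2^{-D}M^{3K+7}\le M^{-11}.$$
Reversing left and right defines approximations $g^-$ for suffixes, with the same error bound.

For a single cell put $\tilde W=W$. For a longer interval, with $m,k$ as in Section II, put
$$\tilde W(a,b)=\int\nu^{m,k}\,g^-_{am}\,g^+_{mb}\,d\theta .$$
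The Cauchy–Schwarz inequality and (11)–(13) give
$$|\tilde W(a,b)-W(a,b)|\le M\big(2M^{4}M^{-11}+M^{-22}\big)Z(a,b)\le3M^{-6}Z(a,b). \tag{15}$$
Define $\tilde Z$ from $\tilde W$ as $Z$ was defined from $W$. The numbers $\tilde W$ need not be positive.

**Lemma 3:** $|\tilde Z(0,N)/Z(0,N)-1|\le4M^{-4}$.

*Proof:* Substitute $\tilde W=W+(\tilde W-W)$ in each product. Group the terms by the family $\mathcal I$ of disjoint intervals at which the difference is chosen. Summing over the partitions of the remaining gaps gives
$$\tilde Z(0,N)-Z(0,N)=\sum_{\mathcal I\ne\emptyset}\ \prod_{I\in\mathcal I}\rho\,(\tilde W-W)(I)\prod_{\text{gaps }I'}Z(I').$$
By (15) and (13), the term for $\mathcal I$ has absolute value at most $(3M^{-6})^{|\mathcal I|}Z(0,N)$. There are at most $N^2\le M^2$ intervals. The relative error is therefore at most $(1+3M^{-6})^{M^2}-1\le4M^{-4}$. ∎

**Step 3: An exact recursion for $\tilde Z$.** For a node $\eta=(l,r]$ of height $h$, let $\eta^{(i)}$ be its descendant of height $i$ with left end $l$. Form the external direct sum
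$$\mathcal X_\eta=\mathbb R\oplus V_{\eta^{(0)}}\oplus\cdots\oplus V_{\eta^{(h)}}.$$
We call $V_{\eta^{(i)}}$ slot $i$. Put $u_\eta(l)=(1,0,\ldots,0)$. For $l<a\le r$, let $u_\eta(a)$ have $g^+_{la}$ in slot $\lceil\log_2(a-l)\rceil$ and zero elsewhere. Define $\mathcal X'_\eta$ and $v_\eta(b)$ symmetrically from the suffixes $(b,r]$, with $v_\eta(r)=(1,0,\ldots,0)$. In coordinates, node $\eta$ stores the matrix
$$H_\eta=\sum_{l\le a\le b\le r}\tilde Z(a,b)\,u_\eta(a)\,v_\eta(b)^{\mathsf T}. \tag{16}$$
Its first diagonal entry is $\tilde Z(l,r)$. At a leaf the sum has three terms.

At an internal node with midpoint $m$, let $E:\mathcal X_{\eta_0}\to\mathcal X_\eta$ append a zero slot. Define $F:\mathcal X_{\eta_1}\to\mathcal X_\eta$ by
$$F(\alpha,\phi_0,\ldots,\phi_{h-1})=\Big(0,\ldots,0,\ \Pi_\eta\big(g_{lm}\textstyle\sum_i\phi_i\big)\Big).$$
Then $u_\eta(a)=Eu_{\eta_0}(a)$ for $a\le m$. By (14), $u_\eta(a)=Fu_{\eta_1}(a)$ for $a>m$, while $Fu_{\eta_1}(m)=0$. Let $E':\mathcal X'_{\eta_1}\to\mathcal X'_\eta$ and $F':\mathcal X'_{\eta_0}\to\mathcal X'_\eta$ be the mirror images of these maps.

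Finally, let $\Omega$ be the matrix of the following bilinear form on $\mathcal X'_{\eta_0}\times\mathcal X_{\eta_1}$:
$$\big((\alpha',\phi'_0,\ldots),(\alpha,\phi_0,\ldots)\big)\longmapsto\alpha'\alpha+\rho\sum_{i,j}\int\nu^{m,\max(i,j)}\phi'_i\phi_j\,d\theta .$$
For $c\le m\le c'$, the number $v_{\eta_0}(c)^{\mathsf T}\Omega\,u_{\eta_1}(c')$ is $1$ if $c=c'=m$, is $\rho\tilde W(c,c')$ if $c<m<c'$, and is $0$ otherwise.

If $a\le m\le b$, a partition of $(a,b]$ has either a boundary at $m$ or exactly one region crossing $m$. Thus
$$\tilde Z(a,b)=\sum_{a\le c\le m\le c'\le b}\tilde Z(a,c)\,\big[v_{\eta_0}(c)^{\mathsf T}\Omega\,u_{\eta_1}(c')\big]\,\tilde Z(c',b).$$
Splitting (16) into the cases $b<m$, $a>m$ and $a\le m\le b$ now gives
$$H_\eta=EH_{\eta_0}F'^{\mathsf T}+FH_{\eta_1}E'^{\mathsf T}+EH_{\eta_0}\Omega H_{\eta_1}E'^{\mathsf T}. \tag{17}$$

**Step 4: Complexity.** For a fixed left end $l$, (11) allows $O(\ln M)$ levels. Along the nodes $\eta^{(i)}$, each anchor starts either a new level or a new slot. There are thus $O(K+\ln M)=O(\ln M)$ anchors in total, and all matrices have dimension at most
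$$S=O(D^2\ln M)=O(K^2\ln^3M).$$

Each node stores the coefficients of its quadratic (3). Any $q_{ab}$ is a sum of $O(K)$ of these, so binary search finds each anchor in $O(K^2)$ operations. As coordinate functions for $V_\eta$, use the $g_{lc}$ times the monomials in $(\theta(z_l),\theta_2)$, and use $z_r$ in place of $z_l$ for suffixes.

For a given pair of anchors, the integrals needed for $\Omega$ and for the normal equations of $\Pi_\eta$ are mixed moments of four jointly Gaussian variables. The identity
$$\mathrm E[X_i\psi(X)]=\mathrm EX_i\,\mathrm E\psi(X)+\sum_j\operatorname{Cov}(X_i,X_j)\,\mathrm E\,\partial_j\psi(X)$$
computes these $O(D^4)$ moments at constant cost each. Hence all integrals at a node cost $O(S^2)$. Solving the normal equations and evaluating (17) cost $O(S^3)$.

Everything stored at a node depends only on the samples in that node. A new sample therefore changes $K+1$ nodes. With $K+1$ values of $\rho$, an insertion costs
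$$O(K^2S^3)=O(K^8\ln^9M).$$
Nodes without samples need not be stored separately. Translating $x$ preserves Lebesgue measure on $\theta$, Hessian determinants and polynomial degrees. It carries the priors, quadratics and coordinates of one empty node to those of any other of the same height. One set of matrices per height suffices, and computing these costs as much as one insertion.

**Step 5: Prediction.** Let $\tilde U$ be (9) with each $Z$ replaced by $\tilde Z$. The value $P_{\rm root}$ is updated exactly along the same path. Lemma 3 gives $\tilde U>0$ and
$$|\ln(\tilde U/U)|\le8M^{-4}\le1/(8T^2).$$

At time $t$, use the power of two $T$ with $T/2<t\le T$. Obtain $\tilde U_t(\pm1)$ by two temporary insertions. Let $\tilde x_{\rm det}[t]$ be $\frac12\ln(\tilde U_t(1)/\tilde U_t(-1))$, clipped to $[-1,1]$. It is within $1/(8t^2)$ of the clipped value of $\hat x[t]$, and clipping cannot increase the loss. The total additional loss is at most $\sum_t1/(2t^2)<1$. Theorem 1 now gives (10), with $5$ in place of $6$.

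During the times $T/2<t\le T$, we also build the structure for horizon $2T$ by inserting two stored samples per step. It is complete when needed, so the complexity bound holds at every time. ∎

### B. Proof of Theorem 2(b)

Late in the sequence, most samples change the posterior very little. We can then hold the posterior fixed over a batch and estimate its change from one randomly chosen sample. A sampled correction to a stored reference value is also used in variance-reduced optimization [18].

Let $T_0$ be the first power of two above $c_\delta N^{200}$, where $c_\delta$ is a sufficiently large constant. Use $\tilde x_{\rm det}$ up to time $T_0$. Divide the later times into epochs $T/2<t\le T$, with $T$ a power of two. In such an epoch put $B=T^{1/20}$, and let $M$ be as before. The choice of $c_\delta$ ensures that $B\ge N^8\ln M$ and that $B$ exceeds any constant required below.

**Step 1: Batches.** Each epoch begins with a new batch. For a batch beginning after time $t_0$, we compute $U_{t_0}$ and the mean $\mu(x)$ and covariance $\Sigma(x,x')$ of $f$ under $Q=Q_{t_0}$.

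This takes $O(N^7)$ operations. The probability that one or two specified intervals are regions is obtained from (9) by giving zero weight to every other interval that meets them. There are $O(N^4)$ such probabilities. Given the partition, the coefficient vectors are independent, and each is a mixture of two Gaussians. We can therefore tabulate their first and second moments for all pairs of cells. A value of $\mu$ or $\Sigma$ then costs $O(K)$, including locating the cells.

Write $q_i,G_i$ for the quadratic and Hessian of cell $i$ at time $t_0$. For $x$ in that cell, define the leverage
$$\ell(x)=(1,x)\,G_i^{-1}\,(1,x)^{\mathsf T}.$$
Call time $t$ *regular* if $t-t_0\le B$ and $\ell(x[t-1])\le B/T$. At an irregular time, output the exact prediction (6) and then begin a new batch.

At most $T/B$ batches end because of their length. The regular samples of a batch increase $G_i$ to at most $(1+B^2/T)G_i\preceq2G_i$. A sample with $\ell>B/T$ therefore multiplies the determinant of its cell by at least $1+B/(2T)$. By (11), this happens $O(NT\ln M/B)$ times in the epoch. All batch computations and irregular predictions together cost $O(N^8T\ln M/B)=O(T)$.

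**Step 2: Concentration of the posterior.** Put $\Delta(f)=\sum_i(q_i(f)-q_i^*)$, where $q_i$ is evaluated at the coefficients of $f$ on cell $i$. The finest partition has prior weight at least $2^{-N}$, so (11) gives
$$U_{t_0}\ge(2M^2)^{-N}e^{-\sum_iq_i^*}.$$
On a region $(a,b]$, the corresponding part of $\Delta$ is at least $q_{ab}-q^*_{ab}$, and $\int\nu^{m,k}e^{-(q_{ab}-q^*_{ab})/2}\le2M^2$. Hence
$$\mathrm E_Qe^{\Delta/2}\le(2M^2)^{2N}\le M^{6N}\le e^B .$$
By Jensen's inequality, $\chi=1+\Delta/B$ satisfies $\mathrm E_Qe^{\chi/2}\le e^{3/2}$.

Let $\bar\theta$ minimize $q_i$, and let $x$ be a point of cell $i$ with $\ell(x)\le B/T=B^{-19}$. By the Cauchy–Schwarz inequality,
$$|f(x)-\bar\theta(x)|^2\le2\ell(x)\Delta(f),\qquad\bar\theta(x)^2\le2\ell(x)q_i(0)\le B .$$
It follows that
$$|f(x)-\mu(x)|=O(B^{-9}\sqrt\chi),\qquad|\mu(x)|=O(B^{1/2}). \tag{18}$$

**Step 3: Linearization.** Let $t$ be regular. For $t_0<s\le t$, put $\phi_s=f(x[s-1])-\mu(x[s-1])$, which has mean zero under $Q$. Put $e_s=x[s]-\mu(x[s-1])$ for $s<t$, and $e_t=-\mu(x[t-1])$. Define
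$$Y_1=\sum_{s=t_0+1}^te_s\phi_s,\qquad Y_2=\frac12\sum_{s=t_0+1}^t\phi_s^2,\qquad X_\pm=Y_1-Y_2\pm\phi_t .$$
Expanding the squares in (6) gives the identity
$$\hat x[t]=\mu(x[t-1])+\tfrac12\big(\ln\mathrm E_Qe^{X_+}-\ln\mathrm E_Qe^{X_-}\big).$$
Let $\varepsilon=B^{-15/2}$. By (18), $Y_1$ and $\phi_t$ are $O(\varepsilon\sqrt\chi)$, and $Y_2=O(\varepsilon^2\chi)$. The inequality $|e^X-1-X-X^2/2|\le|X|^3e^{|X|}$ and the exponential moment of $\chi$ yield
$$\ln\mathrm E_Qe^{X_\pm}=-\mathrm E_QY_2+\tfrac12\mathrm E_Q(Y_1\pm\phi_t)^2+O(\varepsilon^3).$$
Subtracting, we obtain
$$\hat x[t]=\mu(x[t-1])+\sum_{s=t_0+1}^te_s\,\Sigma(x[s-1],x[t-1])+O(B^{-45/2}). \tag{19}$$

At a regular time we draw $s$ uniformly from $\{t_0+1,\ldots,t\}$ and output
$$\tilde x_{\rm ran}[t]=\mu(x[t-1])+(t-t_0)\,e_s\,\Sigma(x[s-1],x[t-1]). \tag{20}$$
This costs $O(K)$. The last term is an unbiased estimate of the sum in (19), and by (18) it is always $O(B^{-33/2})$. Since $|\hat x[t]-x[t]|=O(B^{1/2})$,
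$$(x[t]-\tilde x_{\rm ran}[t])^2-(x[t]-\hat x[t])^2=\tau_t+O(B^{-22}), \tag{21}$$
where $\mathrm E\tau_t=0$ and $|\tau_t|=O(B^{-16})$. For a fixed sequence the batches are fixed, so the $\tau_t$ are independent.

**Step 4: A bound for every outcome.** Define the deficit of the epoch by
$$\mathcal D_t=\sum_{T/2<s\le t}(x[s]-\tilde x_{\rm ran}[s])^2+2\ln(U_t/U_{T/2}).$$
It is known at the beginning of each batch. If it then exceeds $1/B$, we use (6) for the rest of the epoch.

By (7), exact predictions never increase the deficit. By (7) and (21), a batch increases it by at most $O(B^{-15})$. Thus $\mathcal D_t\le2/B$ throughout the epoch, for every outcome. The sum of these bounds over all epochs is at most one when $c_\delta$ is large. The initial period adds at most one more, as shown in Section III-A. The total loss is therefore at most $-2\ln(U_n/U_0)+2$, and (8) proves (10).

It remains to bound the cost of reverting to (6). The remainders in (21) total $O(B^{-2})$ over an epoch, and the variances of the $\tau_t$ total $O(B^{-12})$. Reverting requires a partial sum of the $\tau_t$ to exceed $1/(2B)$. By Kolmogorov's maximal inequality, this has probability $O(B^{-10})$. The expected additional cost is $O(TKN^2B^{-10})=O(T)$. Summing over the epochs with $T<2n$ completes the proof. ∎

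### C. Algorithmic description

At time $t$, the deterministic predictor performs the following steps.

1. Locate the leaf containing $x[t-1]$.
2. For each $y=\pm1$, temporarily add the pair $(x[t-1],y)$. From that leaf to the root, recompute the quadratics, the anchors, the values $P_\eta$, and the matrices (17) for each $\rho_k$. Read $\tilde U_t(y)$ from (9).
3. Output $\frac12\ln(\tilde U_t(1)/\tilde U_t(-1))$, clipped to $[-1,1]$.
4. Insert the observed pair $(x[t-1],x[t])$, and advance the structure for the next horizon.

After time $T_0$, the randomized predictor keeps only the cell quadratics, the moment tables, the current batch and the deficit. It uses (20) at regular times. It uses (6) at irregular times, and for the rest of any epoch in which the deficit test fails.

## IV. Higher-Order Prediction

Suppose that a cell index $i[t]\in\{1,\ldots,N\}$ is determined from the past by any fixed rule. It may quantize a threshold variable. It may also identify a leaf of a multidimensional context tree, with the leaves numbered from left to right. In the second case, grid partitions of the indices include all the tree partitions of [1, Theorem 4]. When $i[t]\in R_j$, the competing model predicts
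$$c_j+\vec w_j^{\mathsf T}(x[t-1],\ldots,x[t-p])^{\mathsf T},$$
where $p$ initial samples are given.

**Theorem 3:** *For each fixed $p$, Theorem 2 holds for this class with the regret bound*
$$\delta\sum_{j=1}^J\big(A^2\|\vec w_j\|^2+c_j^2\big)+(p+1)JA^2\ln\Big(2+\frac{2n}{\delta J}\Big)+2A^2\Gamma(\mathcal P)+6A^2 .$$
*The complexity in (a) becomes $O\big(K^{3p+5}(K+\ln t)^{3p+6}\big)$, and $K^{17}$ in (b) becomes $K^{6p+11}$. The complexity constants may depend on $p$.*

*Proof:* Put $d=p+1$ and take $\theta\in\mathbb R^d$. Replace the second sum in (3), with its factor, by $\delta(b-a)\|\theta\|^2/(4N)$. For every interval, use the $\mathcal N(0,2I/\delta)$ density plus the constant $N^{-1}(\delta/(4\pi N))^{d/2}$. Again $W\le1+1/N$ initially. The Hessian has diagonal entries at most $n_j+\delta/2$, so Gaussian integration and Hadamard's inequality give
$$-2\ln W\le l_j+\delta\|\theta\|^2+d\ln(2+2n_j/\delta).$$
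This yields the analogue of (8).

The bounds in (11) hold for some $M\ge\max(3NT,2^d)$ with $\ln M=O(\ln(NT))$, the integral now being $(2\pi)^{d/2}(\det G_{ab})^{-1/2}$. Lemmas 2 and 3 and recursion (17) do not use the dimension. We take monomials in $\theta$ itself, so empty nodes of equal height are identical. Now $S=O(D^d\ln M)$, and an insertion still costs $O(K^2S^3)$. In Section III-B, replace $(1,x)$ by the regressor vector with a leading one, and replace $2M^2$ by $2^{d/2}M^2\le M^3$. The remaining estimates are unchanged. ∎

## V. Lower Bounds: Free Boundaries

Let $\mathcal F_{J,K}$ consist of the maps $f:[-A,A]\to[-A,A]$ that are affine on the regions of a grid partition of size $J$. Define
$$\mathcal V_n=\inf_{\tilde x}\ \sup_{x}\ \sup_{f\in\mathcal F_{J,K}}\mathrm{Reg}_n(\tilde x,f),\qquad\Lambda=J\ln\frac nJ+(J-1)\ln\frac NJ .$$

**Theorem 4:** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, whenever $1\le J\le N$ and $n\ge C_\epsilon J\ln(2N/J)$,*
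$$(2-\epsilon)A^2\Lambda\le\mathcal V_n\le2A^2\Lambda+18JA^2 .$$
*The lower bound also holds for the expected regret of randomized predictors.*

Thus $\mathcal V_n\sim2A^2\Lambda$ whenever $n/(J\ln(2N/J))\to\infty$. Taking $J=2$ and $K$ a small multiple of $n$ also shows that discontinuous models with unrestricted real thresholds force linear regret, so some dependence on the resolution is unavoidable.

Lower bounds for the cost of learning coefficients appear in [1], [4], [19]. Here the regressors must also search for the boundaries, although each regressor is itself a sample to be predicted. We use rare jumps that preserve the conditional mean, together with the mutual information method of universal prediction [20].

### A. Proof of Theorem 4

For the upper bound, take $\delta=1$ and $n\ge J$ in (10). The right side is at most $2\Lambda+(5+2\ln32)J+6\le2\Lambda+18J$.

For the lower bound, fix $0<\alpha\le1/10$ and put $\kappa=\alpha/11$.

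**A random model.** Measure positions in cells, so that the domain is $[0,N]$. Let
$$L=\lfloor N/J\rfloor,\qquad H=\lceil L/2\rceil\ge N/(4J),\qquad a_j=\lfloor jN/J\rfloor .$$
Put $b_0=0$ and $b_J=N$. For $0<j<J$, draw $b_j$ uniformly from $\{a_j,\ldots,a_j+H-1\}$. The region $(b_{j-1},b_j]$ always contains the points $a_j-L/2$ and $a_j$, and it lies in $[a_j-2L,\,a_j+L/2]$.

At each of these two points, give $f$ the value $6\kappa(-1)^j+\kappa i/m$, with $i$ uniform on $\{1,\ldots,m\}$. The integer $m$ is chosen below, and all $3J-1$ random choices are independent. The affine extension differs from $6\kappa(-1)^j$ by at most $5\kappa$ on region $j$. Thus $f$ has sign $(-1)^j$ there, and $\kappa\le|f|\le\alpha$ everywhere.

**A random sequence.** Start from $x[0]=0$. At time $t$, let $\zeta_t\in[-1,1]$ be a probe point determined by the past. With probability $\alpha$, independently of everything else, *jump* to $x[t]=\zeta_t$. Otherwise draw $x[t]\in\{-1,1\}$ with mean
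$$\mu_t=\frac{f(x[t-1])-\alpha\zeta_t}{1-\alpha},\qquad|\mu_t|\le3\alpha .$$
Given $f$ and the past, $x[t]$ has mean $f(x[t-1])$. Let $Y^t$ record the samples and jump indicators through time $t$. Any predictor has expected regret at least $\sum_tv_t$, where
$$v_t=\mathrm E\operatorname{Var}\big(f(x[t-1])\mid Y^{t-1}\big).$$

The relative entropy between two distributions on $\{-1,1\}$ with means $\mu,\mu'\in[-3\alpha,3\alpha]$ is at most $(\mu-\mu')^2/(2(1-9\alpha^2))$, because its second derivative in $\mu$ is $1/(1-\mu^2)$. A jump itself reveals nothing about $f$. Step $t$ therefore contributes at most $v_t/(2(1-\alpha)(1-9\alpha^2))$ to the mutual information, and the chain rule gives
$$\mathrm E\,\mathrm{Reg}_n\ge2(1-\alpha)(1-9\alpha^2)\,I(f;Y^n). \tag{22}$$

**Choice of probes.** Consider the process for all $t\ge1$. When a jump occurs at an odd time $t$, call $x[t+1]$ a *measurement* at $\zeta_t$. We always take $\zeta_t$ to be the next point requested by the following procedure, and zero once it has finished. Given $f$, measurement errors are martingale differences of conditional variance at most one. An average of $k$ measurements at one point therefore has mean square error at most $1/k$.

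By Chebyshev's inequality, $O_\alpha(m^2)$ measurements identify any one of the $2J$ function values with error probability at most $\alpha$.

To locate $b_j$, we use the noisy search of [21], whose short analysis we include. For $a_j<i<a_j+H$, the sign of $f$ at position $i$ tells whether $b_j\ge i$. Three such questions can all be answered correctly, with conditional probability at least $1-\alpha$, from $O_\alpha(1)$ measurements.

Form a binary search tree of depth $h=\lceil\log_2H\rceil$ on the candidates, and extend each leaf by an infinite path carrying the same candidate. Start at the root. At each step, test whether $b_j$ belongs to the current range. Move to the parent if it does not, and to the indicated child if it does. A correct step reduces the distance to a fixed vertex far down the correct path by one. An incorrect step increases it by at most one. After $3h$ steps we are therefore at or below the correct leaf, unless more than $h$ steps were incorrect. By Markov's inequality, that event has probability at most $3\alpha$.

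The whole procedure needs $O_\alpha\big(Jm^2+J\ln(2N/J)\big)$ measurements. Take $m=\lfloor c_\alpha\sqrt{n/J}\rfloor$ with $c_\alpha$ small, and then take $C_\epsilon$ large. Then $m\ge1$, and at most $\alpha n/4$ measurements are needed. The number available by time $n$ is binomial with parameters $\lfloor n/2\rfloor$ and $\alpha$, so it suffices with probability at least $1-\alpha$.

Each of the independent random choices can thus be recovered from $Y^n$ with error probability at most $4\alpha$. By independence, $I(f;Y^n)$ is at least the sum of their individual mutual informations with $Y^n$. Fano's inequality gives
$$I(f;Y^n)\ge(1-4\alpha)\big[2J\ln m+(J-1)\ln H\big]-3J\ln2\ge(1-4\alpha)\Lambda-O_\alpha(J).$$
Since $\Lambda\ge J\ln(C_\epsilon\ln2)$, the last term is at most $\alpha\Lambda$ for large $C_\epsilon$. Substituting in (22), with $\alpha$ small in terms of $\epsilon$, completes the proof. ∎

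## VI. Conclusions

A context tree can organize the computation without dictating the regions of the competing model. With a matrix at each node, it supports prediction against all interval partitions at its finest resolution. The regret is asymptotically minimax, including the constants for both the coefficients and the boundaries. With randomization, the average complexity is polynomial in the depth for every sequence length, and eventually linear.

These are theoretical guarantees. The polynomial degrees and the threshold $T_0$ are large, we have not analyzed rounding errors, and we report no simulations. We leave open whether the same regret is possible with $O(K)$ operations from the first sample, or with complexity polynomial in the order $p$ as well as in $K$.
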